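\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}

\begin{document}
\title{A Short Proof of Resilient Consensus with Stochastic Trust Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the three main theorems of Yemini, Nedi\'c, Goldsmith and Gil on consensus with stochastic trust observations. The legitimate agents form a fixed connected undirected graph, all values are bounded, and the observations on each link are independent over time, with means bounded away from $1/2$ on the correct side. For any finite number of malicious agents we prove that 1) the legitimate agents reach consensus almost surely, 2) their limit equals the nominal consensus value except with a probability that is exponentially small in the observation window, and 3) convergence is geometric, with high probability and in expectation. The original proof splits the state into a legitimate and a malicious contribution and estimates each separately. We work with the whole state, which never leaves the convex hull of the initial and accepted values. The deviation theorem then reduces to comparing two numbers, and both the deviation bound and the rate bound improve.
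\end{abstract}

\section{Introduction}

This paper concerns agents that must agree on a common value while some of their neighbors transmit false data. When the data are the only evidence available, the connectivity of the network limits the number of adversaries that can be tolerated~\cite{dolev,pbb,wmsr}. A cyberphysical system may have further evidence. A wireless signal, for instance, carries noisy information about whether its sender is genuine~\cite{gil}.

Yemini, Nedi\'c, Goldsmith and Gil~\cite{source} model such evidence by random trust observations $\alpha_{ij}(t)\in[0,1]$. In their protocol each agent first gathers $T_0$ observations per neighbor. It then keeps observing, and repeatedly averages with those neighbors whose mean observation so far is at least $1/2$. Their three main theorems describe the convergence, the deviation and the convergence rate of this protocol.

We prove all three from two elementary lemmas. Suppose that the legitimate agents form a fixed connected undirected graph, that all values lie in $[-\eta,\eta]$, and that the observations on each link are independent over time with means bounded away from $1/2$ on the correct side. Let $p(\cdot)$ be the exponentially decaying error bound of~\cite{source}, recalled in~\eqref{eq:p}. We obtain the following results.

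\noindent 1) \textbf{Convergence:} Almost surely, the legitimate agents converge to a common value in the convex hull of their initial values and the malicious values that they accepted.

\noindent 2) \textbf{Deviation from nominal consensus:} With probability greater than $1-p(T_0)$, the limit is exactly the one reached in the absence of malicious agents. This yields the deviation bound of~\cite{source} with one of its two terms removed.

\noindent 3) \textbf{Convergence rate:} For each $m\ge T_0-1$, with probability greater than $1-p(m+1)$, the weighted distance to the limit is at most $\eta\rho_2^{t-m}$ at all times $t>m$. Here $\rho_2<1$ is the rate in the absence of malicious agents. The bound in~\cite{source} is larger by the factor $2(m-T_0+2)$.

Section~\ref{sec:related} reviews earlier proofs, and Section~\ref{sec:problem} gives the model and the statements to be proved. The complete proof occupies Sections~\ref{sec:conv}--\ref{sec:rate}, and Section~\ref{sec:tight} adds an optional refinement. Section~\ref{sec:discussion} compares the proof with the original, and Section~\ref{sec:conclusion} concludes.

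\subsection{Related Work}\label{sec:related}

We follow the statements and numbering of the amended version of~\cite{source}; see also the published corrections~\cite{corr}. That analysis starts from a decomposition
\begin{equation}\label{eq:split}
x_\LL(t)=\tilde x_\LL(t)+\phi_\MM(t)
\end{equation}
of the legitimate state. The first term is a product of random substochastic matrices applied to the initial values. The second is a sum of such products applied to the malicious inputs. Convergence, deviation and rate are each established once for each term.

Later work on related protocols keeps this plan. Ballotta and Yemini~\cite{by} and Ballotta, V\'ek\'assy, Gil and Yemini~\cite{bvgy} replace the observation window by a decaying confidence parameter. Akg\"un, Ayd{\i}n, Gil and Nedi\'c~\cite{aagn} use a different classifier to handle attacks that vary over time. All three papers separate the two contributions as in~\eqref{eq:split}. We do not treat their models here.

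\textbf{Ideas taken from earlier work:}
The fact that misclassifications eventually stop, and the union bound that quantifies it, come from~\cite{source}. The event $A_m$ used below appears in the proof of Theorem~3 there. The proof of Proposition~4 there bounds the mean deviation of $\tilde x_\LL$ by $2\eta$ times the probability of a misclassification. Treating the dynamics as nominal once classification is correct is also the approach of~\cite{opt} for optimization, and of Hadjicostis and Dom\'inguez-Garc\'ia~\cite{hdg} for another averaging algorithm. Our Lemma~\ref{lem:nominal} is the textbook estimate for reversible Markov chains~\cite{bremaud}, and Lemma~\ref{lem:tail} uses Hoeffding's convexity argument~\cite{hoeffding}. We prove both lemmas in full.

\textbf{Contribution relative to earlier work:}
We show that the decomposition~\eqref{eq:split} and all the estimates built on it can be dropped without weakening the theorems. The largest saving is in the deviation theorem, which has the longest proof in~\cite{source}. The deviation is at most $2\eta$, and it is zero if no misclassification occurs after the start. The claimed bound either exceeds $2\eta$ or concerns a confidence level at which no misclassification occurs. Thus the damage done by a misclassification never has to be estimated.

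\section{Problem Description}\label{sec:problem}

The agents are the vertices of a finite simple undirected graph, and $\NN_i$ is the set of neighbors of agent $i$. The vertices are partitioned into a nonempty set $\LL$ of legitimate agents and a set $\MM$ of malicious agents. A \emph{link} is an ordered pair $(i,j)$ with $i\in\LL$ and $j\in\NN_i$. A prime denotes transposition, and $\one$ is the all-ones vector in $\mathbb{R}^{\LL}$.

\subsection{The Model}

At each time $t\ge0$, each link $(i,j)$ produces a random observation $\alpha_{ij}(t)\in[0,1]$. Agent $i$ forms its scores and its trusted neighborhood,
\begin{align*}
\beta_{ij}(t)&=\sum_{k=0}^{t}\bigl(\alpha_{ij}(k)-1/2\bigr),\\
\NN_i(t)&=\{j\in\NN_i:\beta_{ij}(t)\ge0\}.
\end{align*}
The link is \emph{misclassified} at time $t$ if $j\in\LL$ and $\beta_{ij}(t)<0$, or if $j\in\MM$ and $\beta_{ij}(t)\ge0$.

Fix $\kappa>0$ and an integer $T_0\ge0$, and let $n_i(t)=\max\{\kappa,|\NN_i(t)|+1\}$. The vector $x_\LL(t)$ of legitimate values starts from a given vector $x_\LL(T_0-1)=x^0$. For $t\ge T_0-1$ and $i\in\LL$,
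\begin{equation}\label{eq:update}
x_i(t+1)=\Bigl(1-\frac{|\NN_i(t)|}{n_i(t)}\Bigr)x_i(t)
+\sum_{j\in\NN_i(t)}\frac{x_j(t)}{n_i(t)}.
\end{equation}
If $T_0=0$, the first step uses the empty sum $\beta_{ij}(-1)=0$. In~\cite{source}, $x^0$ is written $x_\LL(0)$ and $x_\LL(t)$ is written $x_\LL(T_0,t)$.

The entries of $x^0$ and the malicious values $x_j(t)$, $j\in\MM$, lie in $[-\eta,\eta]$ for some $\eta>0$. The malicious values are otherwise arbitrary random variables, and may depend on all the observations. Let $\HH\subseteq[-\eta,\eta]$ be the convex hull of the entries of $x^0$ and the \emph{accepted} malicious values. These are the values $x_j(t)$ with $t\ge T_0-1$ and $j\in\MM\cap\NN_i(t)$ for some $i\in\LL$.

The following assumption is in force throughout. It is implied by the hypotheses of the theorems in~\cite{source}.

\begin{assumption}\label{ass}
\mbox{}\\
1. \emph{[Connectivity]} The subgraph induced by $\LL$ is connected.\\
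2. \emph{[Informative observations]} There are constants $c<0<d$ such that, for all links $(i,j)$ and all $t\ge0$,
\begin{align*}
E(\alpha_{ij}(t))&\ge 1/2+d\quad\text{if }j\in\LL,\\
E(\alpha_{ij}(t))&\le 1/2+c\quad\text{if }j\in\MM.
\end{align*}
3. \emph{[Independence over time]} On each link, the observations $\alpha_{ij}(0),\alpha_{ij}(1),\ldots$ are independent.
\end{assumption}

If no link is misclassified at time $t$, then~\eqref{eq:update} reads $x_\LL(t+1)=\Wb x_\LL(t)$, where $n_i=\max\{\kappa,|\NN_i\cap\LL|+1\}$ and
\[
\Wb_{ij}=\begin{cases}
1/n_i & \text{if } j\in\NN_i\cap\LL,\\
1-|\NN_i\cap\LL|/n_i & \text{if } j=i,\\
0&\text{otherwise}.
\end{cases}
\]
This \emph{nominal matrix} is row-stochastic and has a positive diagonal. Let $\rho_2$ be its second largest eigenvalue modulus, counting multiplicities, with $\rho_2=0$ if $|\LL|=1$. Set
\[
v_i=\frac{n_i}{\sum_{l\in\LL}n_l},\qquad
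\langle u,y\rangle_v=\sum_{i\in\LL}v_iu_iy_i,
\]
and let $\|\cdot\|_v$ be the associated norm. The \emph{nominal consensus value} is $v'x^0$. Finally, for $k\ge0$ define
\begin{equation}\label{eq:p}
p(k)=|\LL|^2\frac{e^{-2kd^2}}{1-e^{-2d^2}}
+|\LL||\MM|\frac{e^{-2kc^2}}{1-e^{-2c^2}}.
\end{equation}

\subsection{Problem Definition}

In this notation, Theorems 1--3 of~\cite{source} amount to the following three problems.

\begin{problem}[Convergence]\label{pr:1}
Show that almost surely $x_\LL(t)\to z(T_0)\one$ for some $z(T_0)\in\HH$.
\end{problem}

\begin{problem}[Deviation]\label{pr:2}
Show that for each $\delta>0$, with probability at least $1-\delta$,
\[
\max_{i\in\LL}\limsup_{t\to\infty}|x_i(t)-v'x^0|\le\Delta_{\max}(T_0,\delta),
\]
where $\Delta_{\max}(T_0,\delta)=2(\tilde g_\LL+\tilde g_\MM)$ and\footnote{This is $\tilde g_\LL$ as stated in Theorem~2 of~\cite{source}. Proposition~4 there defines it with an additional factor of $2$. We prove the bound with the smaller constant.}
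\[
\tilde g_\LL=\frac{\eta\,p(T_0)}{\delta},\qquad
\tilde g_\MM=\frac{\eta|\LL||\MM|}{\delta\kappa}\cdot
\frac{e^{-2T_0c^2}}{1-e^{-2c^2}}.
\]
\end{problem}

\begin{problem}[Convergence rate]\label{pr:3}
Show that for $T_0\ge1$ and $T_0-1\le m<t$, with probability greater than $1-p(m+1)$,
\[
\|x_\LL(t)-z(T_0)\one\|_v\le2(m-T_0+2)\,\eta\rho_2^{t-m}.
\]
\end{problem}

\section{Analysis}

\subsection{Convergence of the Legitimate Agents}\label{sec:conv}

We need one fact about the nominal matrix and one about the observations.

\begin{lemma}\label{lem:nominal}
We have $v'\Wb=v'$ and $\rho_2<1$. For every $u\in\mathbb{R}^\LL$ and $k\ge1$,
\[
\|\Wb^ku-(v'u)\one\|_v\le\rho_2^k\|u\|_v .
\]
\end{lemma}

\begin{IEEEproof}
The definitions give $v_i\Wb_{ij}=v_j\Wb_{ji}$. Summing over $i$ yields $v'\Wb=v'$. The same identity says that $\Wb$ is self-adjoint for $\langle\cdot,\cdot\rangle_v$, so it has a real orthonormal eigenbasis that contains $\one$.

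Let $y$ be a basis vector whose eigenvalue satisfies $|\lambda|\ge1$, and choose $i$ with $|y_i|$ maximal. The number $\lambda y_i$ is an average, with positive weights, of $y_i$ and the entries $y_j$, $j\in\NN_i\cap\LL$. These entries lie in $[-|y_i|,|y_i|]$ and their average is not interior to that interval, so they are all equal. The argument can now be repeated at each legitimate neighbor of $i$. By connectivity $y$ is constant, so $y=\one$. Hence $\rho_2<1$.

Now expand $u$ in this basis. The coefficient of $\one$ is $v'u$, and $\Wb^k$ preserves it. Every other coefficient is multiplied by a number of modulus at most $\rho_2^k$.
\end{IEEEproof}

In particular, $v$ is the Perron vector used in~\cite{source}. For $m\ge-1$, define the event
\[
A_m=\{\text{no link is misclassified at any time }t\ge m\}.
\]

\begin{lemma}\label{lem:tail}
For every $m\ge-1$, $\PP(A_m)>1-p(m+1)$.
\end{lemma}

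\begin{IEEEproof}
Fix a link $(i,j)$. If $j\in\MM$, put $\xi_k=\alpha_{ij}(k)$ and $a=-c$. If $j\in\LL$, put $\xi_k=1-\alpha_{ij}(k)$ and $a=d$. In both cases $\xi_k\in[0,1]$ and $E(\xi_k)\le1/2-a$. Let $r=1+2a>1$. Convexity gives $r^{2\xi_k-1}\le\xi_kr+(1-\xi_k)/r$, and therefore
\begin{equation}\label{eq:mgf}
E(r^{2\xi_k-1})\le\bigl(\tfrac12-a\bigr)r+\bigl(\tfrac12+a\bigr)/r=1-2a^2.
\end{equation}
The product $Z_t=\prod_{k=0}^tr^{2\xi_k-1}$ equals $r^{2\beta_{ij}(t)}$ if $j\in\MM$ and $r^{-2\beta_{ij}(t)}$ if $j\in\LL$. A misclassification at time $t$ thus forces $Z_t\ge1$. By Markov's inequality and independence,
\[
\PP(Z_t\ge1)\le E(Z_t)\le(1-2a^2)^{t+1}\le e^{-2(t+1)a^2}.
\]
Sum this over $t\ge m$ and over all links. Strictly fewer than $|\LL|^2$ links have $j\in\LL$, and at most $|\LL||\MM|$ have $j\in\MM$. The sum is therefore less than $p(m+1)$.
\end{IEEEproof}

The next statement is deterministic. It is all that we use about the dynamics.

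\begin{proposition}\label{prop}
For all $t\ge T_0-1$, the entries of $x_\LL(t)$ lie in $\HH$. If $m\ge T_0-1$ and $A_m$ occurs, then $x_\LL(t)\to z\one$ with $z=v'x_\LL(m)\in\HH$, and
\[
\|x_\LL(t)-z\one\|_v\le\eta\rho_2^{t-m}\qquad\text{for all }t>m.
\]
\end{proposition}

\begin{IEEEproof}
Each update~\eqref{eq:update} is a convex combination of legitimate values and accepted malicious values, so the first claim follows by induction. Since $v$ is a probability vector, we get $v'x_\LL(m)\in\HH$ and $\|x_\LL(m)\|_v\le\eta$. On $A_m$ we have $x_\LL(t)=\Wb^{t-m}x_\LL(m)$ for $t>m$. Apply Lemma~\ref{lem:nominal} with $u=x_\LL(m)$.
\end{IEEEproof}

\begin{theorem}[Convergence]\label{thm:1}
Under Assumption~\ref{ass}, for every $T_0\ge0$, almost surely only finitely many misclassifications occur and
\[
\lim_{t\to\infty}x_\LL(t)=z(T_0)\one\quad\text{for some }z(T_0)\in\HH.
\]
\end{theorem}

\begin{IEEEproof}
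Since $p(m+1)\to0$, Lemma~\ref{lem:tail} shows that almost surely $A_m$ occurs for some $m\ge T_0-1$. Apply Proposition~\ref{prop}.
\end{IEEEproof}

This solves Problem~\ref{pr:1}. The definition of consensus in~\cite{source} also asks that the term $\tilde x_\LL(t)$ in~\eqref{eq:split} converge to a common value in the convex hull of $0$ and the initial values. That term is the trajectory of~\eqref{eq:update} with the same observations and with all malicious values set to $0$. The requirement is therefore a special case of Theorem~\ref{thm:1}.

\subsection{Deviation from the Nominal Value}\label{sec:dev}

We now take $m$ to be the starting time.

\begin{theorem}[Deviation]\label{thm:2}
Under Assumption~\ref{ass}, for every $T_0\ge0$,
\begin{equation}\label{eq:exact}
\PP\bigl(z(T_0)=v'x^0\bigr)>1-p(T_0).
\end{equation}
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:dev}
\PP\Bigl(|z(T_0)-v'x^0|\le\frac{2\eta\,p(T_0)}{\delta}\Bigr)\ge1-\delta.
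\end{equation}
\end{theorem}

\begin{IEEEproof}
On $A_{T_0-1}$, Proposition~\ref{prop} gives $z(T_0)=v'x^0$, so~\eqref{eq:exact} follows from Lemma~\ref{lem:tail}. If $p(T_0)\le\delta$, then~\eqref{eq:exact} implies~\eqref{eq:dev}. If $p(T_0)>\delta$, then the threshold in~\eqref{eq:dev} exceeds $2\eta$. The event in~\eqref{eq:dev} then holds almost surely, because $z(T_0)$ and $v'x^0$ both lie in $[-\eta,\eta]$.
\end{IEEEproof}

By Theorem~\ref{thm:1}, the quantity bounded in Problem~\ref{pr:2} equals $|z(T_0)-v'x^0|$ almost surely. The threshold in~\eqref{eq:dev} is $2\tilde g_\LL\le\Delta_{\max}(T_0,\delta)$. Hence Problem~\ref{pr:2} is solved, and the term $\tilde g_\MM$ is not needed.

\subsection{Rate of Convergence}\label{sec:rate}

An arbitrary choice of $m$ gives the rate.

\begin{theorem}[Convergence rate]\label{thm:3}
Under Assumption~\ref{ass}, let $T_0\ge0$ and $m\ge T_0-1$. With probability greater than $1-p(m+1)$,
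\[
\|x_\LL(t)-z(T_0)\one\|_v\le\eta\rho_2^{t-m}\qquad\text{for all }t>m.
\]
\end{theorem}

\begin{IEEEproof}
By Proposition~\ref{prop} the inequalities hold on $A_m$, and Lemma~\ref{lem:tail} bounds $\PP(A_m)$.
\end{IEEEproof}

Since $2(m-T_0+2)\ge2$, this solves Problem~\ref{pr:3}. It also removes that factor from the expected rate in~\cite[Corollary~3]{source}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, for all $t\ge T_0\ge0$,
\begin{multline*}
E\bigl(\|x_\LL(t)-z(T_0)\one\|_v\bigr)\\
\le\min_{T_0-1\le m<t}\bigl\{\eta\rho_2^{t-m}+2\eta\,p(m+1)\bigr\}.
\end{multline*}
\end{corollary}

\begin{IEEEproof}
The norm is at most $\eta\rho_2^{t-m}$ on $A_m$. It is at most $2\eta$ almost surely, since $z(T_0)$ and the entries of $x_\LL(t)$ lie in $\HH$. Take expectations and use Lemma~\ref{lem:tail}.
\end{IEEEproof}

With $m=\lfloor(t+T_0-1)/2\rfloor$, both terms decay exponentially in $t$.

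\subsection{Tightening the Error Probability}\label{sec:tight}

The proof of the three theorems is complete. A standard maximal inequality shows in addition that the sum over time in Lemma~\ref{lem:tail} can be avoided. Ville's inequality states that a nonnegative supermartingale $(Z_t)_{t\ge m}$ satisfies
\[
\PP(Z_t\ge1\text{ for some }t\ge m)\le E(Z_m).
\]
See~\cite{howard} for this inequality and its use in time-uniform Chernoff bounds. As in~\cite{opt}, let $D_\LL$ and $D_\MM$ be the numbers of links $(i,j)$ with $j\in\LL$ and $j\in\MM$, respectively.

\begin{lemma}\label{lem:ville}
Under Assumption~\ref{ass}, $\PP(A_m)\ge1-q(m+1)$ for every $m\ge-1$, where
\[
q(k)=D_\LL e^{-2kd^2}+D_\MM e^{-2kc^2}.
\]
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:mgf} and independence, the process $Z_t$ in the proof of Lemma~\ref{lem:tail} is a nonnegative supermartingale. The link is thus misclassified at some time $t\ge m$ with probability at most $E(Z_m)\le e^{-2(m+1)a^2}$. Sum over the links.
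\end{IEEEproof}

The proofs of Theorems~\ref{thm:2} and~\ref{thm:3} and Corollary~\ref{cor} then apply with $q$ in place of $p$, provided that the probability bounds are read as non-strict. The simulations in~\cite{source} use $d=-c=0.05$. For these values, removing the denominators in~\eqref{eq:p} gains a factor of more than $200$.

\section{Discussion}\label{sec:discussion}

The proof in~\cite{source} reaches its three theorems through five lemmas and five propositions. It invokes the Perron--Frobenius theorem, the convergence bound for reversible chains, Hoeffding's inequality, the Borel--Cantelli lemma and the monotone convergence theorem. Sections~\ref{sec:conv}--\ref{sec:rate} use the finite-dimensional spectral theorem, Markov's inequality and a union bound.

Our first two lemmas do the work of Lemmas 1, 2, 3 and 5 of~\cite{source}, including the standard estimates that are cited there. Proposition~\ref{prop} replaces the analysis of infinite matrix products in Propositions 1--3 there. The two cases in the proof of Theorem~\ref{thm:2} replace Lemma~4, Propositions~4 and~5, and the argument that recombines the two contributions. We do not reprove those auxiliary estimates, since the theorems do not need them. The sharper bounds have the same origin as the shorter proof: both $\tilde g_\MM$ and the factor $m-T_0+2$ come from adding up malicious inputs one time step at a time, whereas the whole state stays in $[-\eta,\eta]$ however many inputs are accepted.

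The proof is unchanged if a malicious agent sends different values in $[-\eta,\eta]$ to different neighbors, as long as $\HH$ includes every accepted value. Moreover, the distribution of the observations enters only through $\PP(A_m)$. Any better estimate of this probability can be substituted directly, such as one derived from the variance bounds in~\cite[Lemma~6]{source}.

\section{Conclusion}\label{sec:conclusion}

For bounded values and under Assumption~\ref{ass}, the convergence, deviation and rate theorems of~\cite{source} follow from one argument. Until misclassifications stop, convexity keeps the state bounded. Afterwards, the state follows the nominal iteration. If no misclassification occurs after the observation window, the limit is the nominal one. In particular, whenever $\Delta_{\max}(T_0,\delta)$ is smaller than the trivial bound $2\eta$, the deviation is zero with probability greater than $1-\delta$.

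\end{document}
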